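# The Cost of Efficient Halving: A Conditional Trichotomy for Boolean Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We study on-line prediction of an unknown solution of a known Boolean formula. An adversary presents the $N$ visible variables one at a time, and the learner predicts the value of each. The formula is built from a fixed finite set $\Gamma$ of relations, and it may use equalities, constants and hidden (existentially quantified) variables. If $C$ is its set of solutions on the visible variables, then the halving algorithm makes at most $\lg|C|$ mistakes. We ask how close a polynomial-time learner can come to this bound.

Every $\Gamma$ has one of three explicit types. For the first type, a randomized polynomial-time learner is within a constant factor of the optimal mistake bound. For the second, which includes 2-CNF, a deterministic polynomial-time learner is within a factor $O(\lg N/\lg\lg N)$. This factor is optimal if local pseudorandom generators of polynomial stretch exist. For the third, which includes Horn formulas, one-way functions imply that for every $\epsilon>0$ polynomial-time learners can be forced to make $N^{1-\epsilon}$ mistakes on classes with $\lg|C|\le N^\epsilon$. The upper bounds are unconditional. Both hardness assumptions concern polynomial-size circuits.

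**Keywords:** Mistake-Bounded Learning, Halving Algorithm, Constraint Satisfaction, Horn Formulas, Pseudorandom Generators

## 1 Introduction

A learner often knows the rules that its environment obeys without knowing which of the permitted situations is the actual one. If computation is free, it can predict by a vote among the situations that remain possible. This is the halving algorithm [4, 24], and it makes at most $\lg|C|$ mistakes on a class $C$.

Goldman, Rivest and Schapire [14] set the goal of implementing this algorithm efficiently on instance spaces of polynomial size. They showed that a fully polynomial randomized approximation scheme (fpras) for counting consistent concepts is enough to obtain essentially the same mistake bound. They also began to study the converse, asking when voting can be turned into counting. Their work leads to a more basic question: *for which kinds of rules can the halving bound be approached in polynomial time, by any method?*

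We answer this question for Boolean constraints, under standard cryptographic assumptions. Approximate counting covers very little of this ground. By a theorem of Dyer, Goldberg and Jerrum [11], every language of Boolean constraints other than linear equations is at least as hard to count approximately as independent sets in bipartite graphs, for which no fpras is known.

Measured against the optimal mistake bound, the cost of polynomial time takes one of three values.

- It is a constant for linear equations, for implications, and for clauses of a single sign.
- It is $\Theta(\lg N/\lg\lg N)$ for 2-CNF, and for implications combined with clauses of a single sign. The lower bound assumes local generators of polynomial stretch.
- It is at least $N^{1-\epsilon}$, for every $\epsilon>0$, in all remaining cases. This assumes one-way functions and uses hidden variables.

Our main contributions are the matching bounds in the second case and the lower bound for Horn formulas in the third. Horn classes are closed under intersection, and their least consistent concept can be found in linear time. Even so, an efficient learner may make nearly as many mistakes as there are instances, up to a factor $N^\epsilon$. The difficulty in proving this is that intersections of pseudorandom concepts tend to be very numerous, which would make the halving bound large too. We keep their number small with an erasure code that Horn clauses can list-decode.

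The closest earlier lower bound is due to Blum [5], who used one-way functions to separate PAC learning from mistake-bounded learning. His instance space is exponentially large, and an instance can carry enough key material to determine all earlier labels. We borrow this idea. Our instances, however, have only $\lg N$ bits, and our class must be defined by Horn clauses. Hazan and Koren [17], Attias, Hanneke and Ramaswami [2], and Wu [29] prove lower bounds for learners that reach the class through an oracle. Our learner is given the entire formula. Daniely and Vardi [10] derive hardness of PAC learning from local generators. Chen and Valeriote [8] classify constraint languages for the dual problem, in which the formula is unknown and the assignments are the instances.

The upper bounds draw on known tools. For the second type we give a sharper analysis of Littlestone's Winnow algorithm [24], whose usual analysis loses a factor $\lg N$. For implications we use the random perturbation bounds of Hazan, Maji and Jaakkola [18] and of Barvinok and Samorodnitsky [3].

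Section 2 gives the model and states the classification. Sections 3, 4 and 5 treat the three types in turn. Section 6 summarizes the results and lists open problems.

## 2 Learning Scenario and Constraint Languages

As a motivating example, consider a technician who services a machine with a published configuration manual. The manual says that some options require others and that some exclude each other. Requests arrive in an order that the technician does not control. For each request she guesses whether a certain option is installed, and then finds out. We want to know how the form of the manual's rules affects the number of wrong guesses.

### 2.1 The Mistake Bound Model

A *constraint language* $\Gamma$ is a finite set of Boolean relations. A *$\Gamma$-formula* $\phi$ is a conjunction of constraints of the forms $R(z_1,\dots,z_r)$ with $R\in\Gamma$, $z=z'$, $z=0$ and $z=1$. A set $X$ of $N$ variables is designated *visible*, and the others are *hidden*. The concept class $C_\phi$ consists of the restrictions to $X$ of the satisfying assignments. We assume it is nonempty, and we identify a concept with its set of true variables.

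The learner is given $\phi$. An adversary chooses a target $c\in C_\phi$ and a *query sequence*, which is a permutation of $X$. In each trial the learner receives the next variable, predicts its value, and is told the correct value. A *polynomial prediction algorithm* $A$ may be randomized and runs in time polynomial in the size of $\phi$. We write $\mathrm{MB}(A,\phi)$ for its expected number of mistakes, maximized over targets and query sequences.

Let $\mathrm{opt}(C)$ be the best mistake bound of a deterministic learner with unlimited time. We use the following facts from Littlestone [24].

- $\mathrm{opt}(C)\le\lg|C|$, and $\mathrm{opt}(C)$ is at least the size of any shattered set.
- Passing to a subclass or to a subset of the instances does not increase $\mathrm{opt}$.
- If an instance splits $C$ into nonempty parts $C^0$ and $C^1$, then $\mathrm{opt}(C)\ge1+\min_b\mathrm{opt}(C^b)$.

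### 2.2 The Three Types

A clause is *negative* if all its literals are negated, and *positive* if none is. It is *Horn* if at most one literal is not negated, and *dual Horn* if at most one is negated. An *implication* is a clause $z\to z'$. We say that $\Gamma$ is *built from* a family of constraints if each relation of $\Gamma$ is a conjunction of such constraints, equalities and constants.

- **Type I.** $\Gamma$ is built from one of four families: linear equations modulo 2; implications; negative clauses; positive clauses.
- **Type II.** $\Gamma$ is not of type I, and is built from one of three families: clauses with at most two literals; implications and negative clauses; implications and positive clauses.
- **Type III.** $\Gamma$ is of neither type above.

We say that $\Gamma$ *defines* a relation if that relation equals $C_\phi$ for some $\Gamma$-formula $\phi$. The next fact is read from the part of Post's lattice [26] whose co-clones contain both constants. The bases of these co-clones are tabulated in [7, 9].

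**Fact 1.** *A language of type II defines $z\to z'$ and at least one of $\neg z\vee\neg z'$ and $z\vee z'$. A language of type III defines every Horn clause or defines every dual Horn clause.*

In the notation of those tables, type II consists of $ID_2$, $IS_{00}^k$ and $IS_{10}^k$ for $k\ge2$. Type III consists of $IE_2$, $IV_2$ and $II_2$.

We use two assumptions.

**Assumption O.** There is a one-way function secure against polynomial-size circuits.

**Assumption L.** There are constants $q$ and $\beta>0$ and maps $g:\{0,1\}^\lambda\to\{0,1\}^{\lceil\lambda^{1+\beta}\rceil}$ with two properties. Each output bit depends on at most $q$ input bits. Every family of polynomial-size circuits distinguishes the output on a uniform seed from a uniform string with advantage $o(1)$.

Assumption L asserts the existence of a local generator of polynomial stretch. The usual candidate is Goldreich's function; see [1, 15, 21].

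**Theorem 1.** *Let $\Gamma$ be a constraint language.*

1. *If $\Gamma$ has type I, some polynomial prediction algorithm has $\mathrm{MB}(A,\phi)\le10\,\mathrm{opt}(C_\phi)$ for all $\Gamma$-formulas $\phi$.*
2. *If $\Gamma$ has type II, some deterministic polynomial prediction algorithm has*
$$\mathrm{MB}(A,\phi)=O\!\left(\mathrm{opt}(C_\phi)\,\frac{\lg N}{\lg\lg N}\right).$$
*Under Assumption L, there is a family of $\Gamma$-formulas on which every polynomial prediction algorithm has*
$$\mathrm{MB}(A,\phi)=\Omega\!\left(\lg|C_\phi|\,\frac{\lg N}{\lg\lg N}\right).$$
3. *If $\Gamma$ has type III and Assumption O holds, then for every $\epsilon>0$ there is a family of $\Gamma$-formulas with $\lg|C_\phi|\le N^\epsilon$ on which every polynomial prediction algorithm has $\mathrm{MB}(A,\phi)\ge N^{1-\epsilon}$ for all large $N$.*

*In both families $N$ and $|C_\phi|$ tend to infinity, and the formulas have size polynomial in $N$.*

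Since $\mathrm{opt}(C)\le\lg|C|$, the classification is the same whether we compare with the optimal learner or with the halving bound.

We make three simplifications. First, complementing all variables exchanges positive with negative clauses, and Horn with dual Horn clauses. So we treat only one member of each pair.

Second, replacing a constraint by its definition, with fresh hidden variables, leaves $C_\phi$ unchanged. By Fact 1 it therefore suffices to prove one lower bound for implications with negative 2-clauses, and one for Horn clauses of bounded length.

Third, satisfiability is decidable in polynomial time for types I and II [27]. The learner can thus recognize the case $|C_\phi|=1$ and make no mistakes in it. In the upper bounds we assume $\mathrm{opt}(C_\phi)\ge1$.

With these simplifications, Theorem 1 follows from Theorems 2 through 5.

## 3 Learning within a Constant Factor

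### 3.1 General Mistake Bounds

We begin with two lower bounds on $\mathrm{opt}$. An *ideal* of a partial order $P$ is a downward closed subset. Let $\mathcal I(P)$ be the class of ideals, and let $i(P)$ be their number, which is also the number of antichains.

**Lemma 1.** $\lg i(P)\le3\,\mathrm{opt}(\mathcal I(P))$.

**Proof:** Linial and Saks [23] prove that every nonempty finite partial order has an element $x$ lying in a fraction between $\delta_0$ and $1-\delta_0$ of its ideals, where $\delta_0=(3-\lg5)/4>1/8$. The ideals containing $x$ correspond to the ideals of $P\setminus\{y:y\le x\}$. The others are the ideals of $P\setminus\{y:y\ge x\}$. Induction on $|P|$ gives $\mathrm{opt}(\mathcal I(P))\ge1+(\lg i(P)-3)/3$. ∎

Suppose now that $\phi$ consists of constants, implications and negative clauses, with an equality counted as two implications. We say $y$ *reaches* $x$ if a possibly empty path of implications leads from $y$ to $x$. For $S\subseteq X$, let $\mathrm{cl}(S)$ be the set of visible variables reached from $S$ or from a variable that $\phi$ sets to 1.

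**Lemma 2.** *Let $c\in C_\phi$.*

*(a) If $S\subseteq c$, then $\mathrm{cl}(S)\subseteq c$ and $\mathrm{cl}(S)\in C_\phi$.*

*(b) Let $F=\{x_1,\dots,x_M\}\subseteq c$ satisfy $x_j\notin\mathrm{cl}(\{x_1,\dots,x_{j-1}\})$ for every $j$. Put $x\le y$ when $y$ reaches $x$. This is a partial order on $F$, and each of its ideals is the intersection of $F$ with a concept.*

**Proof:** For (a), set to 1 exactly the variables, visible or hidden, that are reached from $S$ or from a variable set to 1 by $\phi$. This satisfies the implications and the constraints $z=1$. The assignment lies below every satisfying assignment that extends $c$. So it also satisfies the negative clauses and the constraints $z=0$.

For (b), no element of $F$ reaches a later one, which gives antisymmetry. Since $F$ is disjoint from $\mathrm{cl}(\emptyset)$, every ideal $J$ satisfies $\mathrm{cl}(J)\cap F=J$. Now apply (a). ∎

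### 3.2 Algorithms for Type I

**Theorem 2.** *For each language of type I there is a polynomial prediction algorithm with $\mathrm{MB}(A,\phi)\le10\,\mathrm{opt}(C_\phi)$.*

**Proof:** For linear equations, $C_\phi$ is an affine space. The learner uses Gaussian elimination to predict every forced value, and guesses otherwise. Each mistake lowers the dimension. The initial dimension is the size of a shattered set, so there are at most $\mathrm{opt}(C_\phi)$ mistakes.

For negative clauses we use the closure algorithm [19]. It predicts 1 exactly on $\mathrm{cl}(S)$, where $S$ is the set of positive instances seen. Its mistakes form a set $F$ as in Lemma 2(b). All implications here come from equalities, so reachability is symmetric and $F$ is an antichain. Thus $F$ is shattered, and $|F|\le\mathrm{opt}(C_\phi)$.

It remains to treat implications. Discard the visible variables whose values are forced, and identify those that reach each other. The class becomes $\mathcal I(P)$ for the reachability order $P$ on what remains. Let $w\ge1$ be the width of $P$, and let $K=\lg i(P)\ge w$. By Dilworth's theorem and bipartite matching, we can partition $P$ into chains $D_1,\dots,D_w$ in polynomial time.

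For $1\le j\le w$ and $0\le a\le|D_j|$, let the $\xi_{j,a}$ be independent Gumbel variables of mean zero. Their distribution function is $\exp(-e^{-z-\gamma})$, where $\gamma$ is Euler's constant. For real numbers $r_a$ they satisfy the standard identities
$$\mathbf E\max_a(r_a+\xi_{j,a})=\ln\sum_ae^{r_a},\qquad \mathbf E\,e^{\xi_{j,a}/2}=\sqrt{\pi e^{-\gamma}}.\tag{1}$$
For a nonempty set $V$ of ideals, define
$$Z(V)=\exp\Big(\mathbf E\max_{I\in V}\sum_{j=1}^w\xi_{j,|I\cap D_j|}\Big)\ \ge1,$$
and put $Z(\emptyset)=0$. The learner uses $Z(V)$ in place of $|V|$. Part (a) of the next lemma is the self-reducibility inequality of [18], and part (b) is an estimate of the kind given in [3].

**Lemma 3.** *(a) If an element $x$ splits $V$ into $V^0$ and $V^1$, then $Z(V^0)+Z(V^1)\le Z(V)$. (b) $\lg Z(\mathcal I(P))\le2.82K$.*

**Proof:** For (a) we may assume both parts are nonempty. Let $x\in D_j$, and condition on the variables of all other chains. Let $Y_b$ be the conditional expectation of the maximum over $V^b$. The two parts use disjoint sets of values of $|I\cap D_j|$. So by (1), the conditional expectation of the maximum over $V$ is $\ln(e^{Y_0}+e^{Y_1})$. This is a convex function of $(Y_0,Y_1)$, and Jensen's inequality gives (a).

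For (b), Jensen's inequality and (1) give $Z(\mathcal I(P))^{1/2}\le i(P)(\pi e^{-\gamma})^{w/2}$. Finally, $\lg(\pi e^{-\gamma})<0.82$ and $w\le K$. ∎

Let $V$ be the set of ideals consistent with the trials so far, and let $x$ be the next instance. If its value is forced, the learner predicts that value. Otherwise it estimates $\lg Z(V^0)$ and $\lg Z(V^1)$ to within $\eta=1/(10N)$, and predicts according to the larger estimate.

These estimates take polynomial time. Give the $a$th lowest element of $D_j$ the weight $\xi_{j,a}-\xi_{j,a-1}$. The maximum defining $Z$ is then $\sum_j\xi_{j,0}$ plus the largest weight of a consistent ideal, which is found by one minimum cut [25]. The maximum has second moment $O(N^2)$. By Chebyshev's inequality, polynomially many samples, drawn to inverse polynomial precision, make all the estimates accurate with probability at least $1-1/N$.

Suppose they are accurate. If the learner errs and the correct value is $b$, then
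$$Z(V)\ge(1+2^{-2\eta})Z(V^b)\ge2^{1-\eta}Z(V^b).$$
Also $Z$ never increases. The number $M\le N$ of mistakes thus satisfies $M\le2.82K+\eta N\le3K$. The expected number of mistakes is at most $3K+1$, which is at most $10\,\mathrm{opt}(C_\phi)$ by Lemma 1. ∎

## 4 Learning Solutions of 2-CNF Formulas

Implications alone cost a constant factor, and so do negative clauses alone. In this section we find the cost of combining them.

### 4.1 An Upper Bound

**Theorem 3.** *For each language of type II there is a deterministic polynomial prediction algorithm making $O(\mathrm{opt}(C_\phi)\lg N/\lg\lg N)$ mistakes.*

**Proof:** Given a 2-CNF formula, find a satisfying assignment and complement its true variables. Every clause now has a negated literal, so it is an implication or a negative clause. Thus in all cases we may assume that Lemma 2 applies. We also assume $N\ge4$.

The learner keeps a weight $u_y$, initially 1, for each $y\in X$. Let $W(x)$ be the total weight of the visible variables that reach $x$, and let $S$ be the set of positive instances seen. The rules are those of Winnow, combined with closure.

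1. Predict 1 if $x\in\mathrm{cl}(S)$ or $W(x)\ge N$. Otherwise predict 0.
2. After wrongly predicting 0, double $u_y$ for every $y$ that reaches $x$.
3. After wrongly predicting 1, set $u_y=0$ for every $y$ that reaches $x$.

Let $F$ be the set of instances on which rule 2 is used, and let $M=|F|$. The total weight starts at $N$. Rule 2 raises it by less than $N$. Rule 3 lowers it by at least $N$, because predictions on $\mathrm{cl}(S)$ are correct. So there are at most $2M+1$ mistakes.

Order $F$ as in Lemma 2(b), and let $\ell=\lceil\lg N\rceil$. An element $y\in F$ belongs to the target, so its weight is never set to zero. That weight is doubled once for each $x\le y$ in $F$, and it is less than $N$ before each doubling. Hence each $y\in F$ has at most $\ell$ elements $x\le y$. We show that such an order has many ideals.

**Lemma 4.** *With $b=4\ell$, we have $\lg i(F)\ge M\lg b/(4b)$.*

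**Proof:** If $M<2b$, then concavity gives
$$\lg i(F)\ge\lg(M+1)\ge\frac M{2b}\lg(2b+1),$$
which suffices.

Otherwise let $s=\lfloor M/(2b)\rfloor\ge M/(4b)$. There are fewer than $M\ell$ comparable pairs of distinct elements. So at least $M/2\ge sb$ elements are each comparable to at most $b$ elements, counting themselves. Choose $s$ of these in succession, each incomparable to the earlier choices. There are at least $\prod_{j=0}^{s-1}(sb-jb)=b^ss!$ such sequences, and hence at least $b^s$ antichains. ∎

Lemmas 1 and 2 give $\lg i(F)\le3\,\mathrm{opt}(C_\phi)$. Therefore $M\le12(b/\lg b)\,\mathrm{opt}(C_\phi)$, and the theorem follows. ∎

### 4.2 A Matching Lower Bound

We arrange many shallow trees so that their active paths are all determined by a few short seeds. A solution can then do little except choose where each path stops. This takes about $\lg h$ bits for a tree of height $h$, whereas an efficient learner makes about $h/2$ mistakes in that tree. Forbidding pairs of conflicting local views is the device of Feige et al. [12].

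**Theorem 4.** *Under Assumption L, there is a family of formulas on which every polynomial prediction algorithm makes $\Omega(\lg|C_\phi|\lg N/\lg\lg N)$ expected mistakes. The formulas consist of implications and negative 2-clauses and have no hidden variables.*

**Proof:** Let $g$ be the generator, let $d=\lceil\lambda^{1+\beta}\rceil$, and let $h=\lceil\lg d\rceil$. For each output $j$, fix a set $S_j$ of $q$ seed positions containing those on which it depends. A *view* for $j$ is an assignment $v$ to $S_j$. We write $g_j(v)$ for the resulting output bit.

Tree $j$ has a node $\sigma=(j;v_1,\dots,v_r)$ of depth $r$ for every sequence of $r$ views for $j$, where $0\le r<h$. A child is obtained by appending one view. Each node has two variables, $a_\sigma$ and $b_\sigma$. We call $\sigma$ *visited* if $a_\sigma=1$. The clauses are as follows.

1. For every node, $b_\sigma\to a_\sigma$. For every child $\sigma'$ of $\sigma$, $a_{\sigma'}\to a_\sigma$.
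2. Let $\sigma'$ be the child of $\sigma$ in tree $j$ obtained by appending $v$. Include $a_{\sigma'}\to b_\sigma$ if $g_j(v)=1$, and $\neg a_{\sigma'}\vee\neg b_\sigma$ otherwise.
3. Let $\sigma,\sigma'$ have the same positive depth, in the same tree or in different trees. Include $\neg a_\sigma\vee\neg a_{\sigma'}$ if their last views disagree at some seed position.

We have $d\le N\le2d\,2^{qh}$. So $N$ is polynomial in $\lambda$, and $\lg N=\Theta(h)$.

We first count solutions. By the third group of clauses, the last views of the visited nodes of depth $r\ge1$ extend to a common seed $s_r$. The ancestors of a visited node are visited. Hence the visited nodes of tree $j$ form an initial segment of the path
$$\sigma_{j,r}=(j;s_1|_{S_j},\dots,s_r|_{S_j}),\qquad0\le r<h.\tag{2}$$
The variable $b_\sigma$ is 0 at an unvisited node, and it is determined at a node with a visited child. Given the seeds, each tree therefore has at most $2h+1$ possible assignments. Thus
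$$\lg|C_\phi|\le\lambda h+d\lg(2h+1)=O(d\lg h).\tag{3}$$

We now describe the adversary. It draws independent uniform seeds $s_1,\dots,s_h$. At each node $\sigma_{j,r}$ of (2) it sets $a=1$ and $b=g_j(s_{r+1}|_{S_j})$. It sets all other variables to 0. This assignment satisfies every clause. In stage $r$, for $r=1,\dots,h$, the adversary presents the $b$-variables of $\sigma_{1,r-1},\dots,\sigma_{d,r-1}$. The remaining variables follow in any order.

The labels in stage $r$ form the string $g(s_r)$. The instances of that stage, and all earlier instances and labels, depend only on $s_1,\dots,s_{r-1}$.

Consider the following test of a string $y\in\{0,1\}^d$. Choose $r\le h$ and $j\le d$ uniformly, and draw $s_1,\dots,s_{r-1}$. Simulate the learner through stage $r$, using $y$ as the labels of that stage. Accept if it errs in the $j$th trial of the stage. If the learner exceeds its time bound or fails to answer, take its prediction to be 0.

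The test can be carried out by a randomized circuit of polynomial size. It accepts a uniform $y$ with probability exactly $1/2$. By Assumption L, it accepts $g(s_r)$ with probability $1/2-o(1)$. So the learner makes $(1/2-o(1))dh$ expected mistakes in the $h$ stages, and some fixed choice of seeds forces at least this many. Comparison with (3) gives the factor $\Omega(h/\lg h)=\Omega(\lg N/\lg\lg N)$. ∎

## 5 Learning Solutions of Horn Formulas

Our hard concepts come from a pseudorandom sequence read backwards [5, 6]. The key at time $\tau$ determines all earlier labels, but does not help an efficient learner predict the label at time $\tau$. Each instance carries a short tag, made of parities of encoded keys. We want any sufficiently large set of true variables to pin down the past, so that there are few solutions.

To obtain the exponent $1-\epsilon$, the tags must be much shorter than $\lg N$ bits. Different keys then agree on many tags, so we cannot hope to recover a unique key. We show instead that Horn clauses can work with a list of boundedly many candidates.

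### 5.1 Decoding with a Few Guesses

We start from the usual expander codes [13, 28].

**Fact 2.** *There are constants $0<\alpha\le1/2$ and $\Delta$ such that the following holds for all large $\lambda$ and $n=2\lambda$. There are at most $\lambda$ subsets of $[n]$, called checks, each of size at most $\Delta$, such that every nonempty set of at most $\alpha n$ positions meets some check in exactly one position.*

The words with even parity on every check form a space of dimension at least $\lambda$. Fix an injective linear map $\mathrm{Enc}$ from $\{0,1\}^\lambda$ into this space, and a linear left inverse $\mathrm{Dec}$ defined on all of $\{0,1\}^n$.

Given a constant $0<\delta<1$, choose an integer $m$ with $(1-\alpha)^m\le\delta/2$, and let $t=\lceil2m^2/\delta\rceil$. A *parity* is a tuple $p\in[n]^m$. Its value on a word $u$ is $u(p)=u_{p_1}\oplus\dots\oplus u_{p_m}$.

For a set $\Pi$ of parities and a set $J\subseteq[n]$, let $\langle J,\Pi\rangle$ be the least superset $Y$ of $J$ closed under two rules.

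- If $p\in\Pi$ and $p_f\in Y$ for all $f\ne e$, then $p_e\in Y$.
- If $Y$ contains all but at most one of the positions of a check, then it contains them all.

These are the positions of a codeword that can be filled in one at a time from its bits on $J$ and its parities in $\Pi$. Guessing a few bits to start such a process is familiar from the decoding of XOR codes [20].

**Lemma 5.** *If $|\Pi|\ge\delta n^m$, then $\langle J,\Pi\rangle=[n]$ for some $J$ with $|J|\le t$.*

**Proof:** Begin with $J=\emptyset$, and suppose that $Y=\langle J,\Pi\rangle$ is not $[n]$. Its complement meets no check in exactly one position, so $|Y|<(1-\alpha)n$. At most $\delta n^m/2$ tuples lie entirely in $Y$. Hence for some index $e$, at least $\delta n^m/(2m)$ tuples $p\in\Pi$ have $p_e\notin Y$.

By averaging, at least $\delta n/(2m)$ of these tuples agree in their other $m-1$ entries. Add those $m-1$ positions to $J$. The first rule then enlarges $Y$ by at least $\delta n/(2m)$ positions. This step can occur at most $2m/\delta$ times. ∎

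The point of the lemma is that $\delta$ may be arbitrarily small although each parity is a single bit.

### 5.2 Adversary-Directed Learning

**Theorem 5.** *Under Assumption O, for every $\epsilon>0$ there is a family of Horn formulas with hidden variables such that $\lg|C_\phi|\le N^\epsilon$, and every polynomial prediction algorithm has $\mathrm{MB}(A,\phi)\ge N^{1-\epsilon}$ for all large $N$. For fixed $\epsilon$, the clauses have bounded length and the formulas have size polynomial in $N$.*

**Proof:** Fix an integer $L\ge\max\{3,3/\epsilon\}$. Let $\delta=2^{-L^2}$, and take $m$ and $t$ as above. Constants in this proof may depend on $L$. For large $\lambda$, put
$$n=2\lambda,\qquad E=n^m,\qquad T=E^L,\qquad q=\lceil\lg(4T)/L^2\rceil.$$
We call $0,\dots,T-1$ *times*. For $1\le j\le L$, a *block of level $j$* is an interval of times of the form $[aE^j,(a+1)E^j)$. Let $s_j(\tau)$ be the start of the level-$j$ block containing $\tau$.

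**Lemma 6.** *One can attach parities $p^{\tau,1},\dots,p^{\tau,q}$ to each time $\tau$ so that any $E$ times together have at least $\delta n^m$ distinct parities.*

**Proof:** Choose them independently and uniformly. Fix $E$ times and a set of fewer than $\delta n^m$ parities. The probability that all $qE$ choices fall in this set is at most $\delta^{qE}\le(4T)^{-E}$. There are at most $T^E$ sets of times and $2^E$ sets of parities. So the probability of failure is at most $2^{-E}$. ∎

*The intended concepts.* By Assumption O and [16], there is a generator $G:\{0,1\}^\lambda\to\{0,1\}^{\lambda+1}$ against which polynomial-size circuits have negligible advantage. Starting from a key $k_T$, define keys $k_\tau$ and bits $y_\tau$ by
$$(k_\tau,y_\tau)=G(k_{\tau+1}),\qquad\tau=T-1,\dots,0.$$
The *tag* $v^\tau\in\{0,1\}^{L\times q}$ has entries
$$v^\tau_{j,i}=\mathrm{Enc}(k_{s_j(\tau)})(p^{\tau,i}).$$
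There is a visible variable $x_{\tau,v}$ for each time $\tau$ and each $v\in\{0,1\}^{L\times q}$. Since $2^{qL}\le2^L(4T)^{1/L}$,
$$E^L\le N=O(E^{L+1}).\tag{4}$$
The *intended concept* of $k_T$ is $\{x_{\tau,v^\tau}:y_\tau=1\}$.

Let $X_s$ be the set of visible variables whose time is less than $s$. The key $k_s$ determines the part of the intended concept in $X_s$. For $u\in\{0,1\}^n$, let $F_s(u)\subseteq X_s$ be the part obtained by taking $k_s=\mathrm{Dec}(u)$.

Fix a polynomial-size circuit of fan-in at most two that computes $F_s$. Its input wires are the positions in $[n]$. For each $x\in X_s$ it has an output wire $\omega_x$ indicating whether $x\in F_s(u)$.

*The formula.* For every time $s$, every $J\subseteq[n]$ with $|J|\le t$, and every $a\in\{0,1\}^J$, we make a *copy* $\kappa=(s,J,a)$ of a decoder. The copy works under the guess that $\mathrm{Enc}(k_s)$ equals $a$ on $J$. It has the following hidden variables:

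- variables $[\omega=0]_\kappa$ and $[\omega=1]_\kappa$ for each wire $\omega$ of the circuit for $F_s$;
- a variable $\mathrm{dead}_\kappa$;
- a variable $\mathrm{ok}_{\kappa,x}$ for each $x\in X_s$.

The formula has eight groups of clauses. Groups 1 through 6 are included for each copy, and we omit their subscript $\kappa$.

1. *Guesses.* Include the unit clause $[r=a_r]$ for each $r\in J$.
2. *Parities.* Take any $x_{\tau,v}$, any level $j$ with $s_j(\tau)=s$, and any $p=p^{\tau,i}$. For every index $e\le m$ and all bits $(b_f)_{f\ne e}$, include
$$x_{\tau,v}\wedge\bigwedge_{f\ne e}[p_f=b_f]\ \to\ \Big[p_e=v_{j,i}\oplus\bigoplus_{f\ne e}b_f\Big].$$
3. *Checks.* For each check $H$, each $r\in H$, and all bits $(b_f)_{f\in H\setminus\{r\}}$, include
$$\bigwedge_f[f=b_f]\ \to\ \Big[r=\bigoplus_fb_f\Big].$$
4. *Gates.* For each gate and each setting of its inputs, the variables for those input values together imply the variable for the resulting output value.
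5. *Conflicts.* Include $[\omega=0]\wedge[\omega=1]\to\mathrm{dead}$ for each wire $\omega$. Include $x\wedge[\omega_x=0]\to\mathrm{dead}$ for each $x\in X_s$.
6. *Approval.* Include $\mathrm{dead}\to\mathrm{ok}_x$ and $[\omega_x=1]\to\mathrm{ok}_x$ for each $x\in X_s$.
7. *Unanimity.* For each $s$, $J$ and $x\in X_s$, include
$$\bigwedge_{a\in\{0,1\}^J}\mathrm{ok}_{(s,J,a),x}\ \to\ x.$$
8. *One tag per time.* Include $\neg x_{\tau,v}\vee\neg x_{\tau,v'}$ whenever $v\ne v'$.

All of these are Horn clauses. Since $m$, $t$ and $\Delta$ are constants, their lengths are bounded and their number is polynomial in $\lambda$, and hence in $N$.

**Lemma 7.** *Every intended concept belongs to $C_\phi$.*

**Proof:** Assign the visible variables according to the intended concept $c$. Call a copy $(s,J,a)$ *correct* if $u=\mathrm{Enc}(k_s)$ equals $a$ on $J$. In each incorrect copy, set all hidden variables to 1. This satisfies groups 1 through 6 for that copy.

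In a correct copy, make $[\omega=b]$ true exactly when wire $\omega$ has value $b$ on input $u$. Set $\mathrm{dead}=0$, and make $\mathrm{ok}_x$ true exactly when $x\in c$. Groups 1 and 4 are immediate. Group 2 holds because a true variable $x_{\tau,v}$ has $v=v^\tau$. Group 3 holds because $u$ is a codeword. Groups 5 and 6 hold because $F_s(u)=c\cap X_s$.

The premise of each clause of group 7 includes $\mathrm{ok}_x$ for a correct copy, so that group holds. Group 8 holds by the definition of $c$. ∎

We next bound the number of all concepts, intended or not.

**Lemma 8.** $\lg|C_\phi|=O(E^2\lg E)$.

**Proof:** Fix a satisfying assignment, with visible part $c$. Call a time *active* if one of its variables is in $c$. By group 8, an active time has exactly one such variable. Call a block *heavy* if it contains at least $E$ active times.

If no block is heavy, then $|c|<E$, and we put $s=0$. Otherwise let $s$ be the largest start of a heavy block, over all levels. We describe $c\setminus X_s$ and $c\cap X_s$ separately.

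The times from $s$ onward are covered by the level-1 block starting at $s$, together with at most $E-1$ later blocks of each level $j<L$. These later blocks are the ones that follow the level-$j$ block containing $s$ inside the level-$(j+1)$ block containing $s$. They start after $s$, so none is heavy. Hence
$$|c\setminus X_s|\le LE^2.\tag{5}$$

If $s=0$, then $X_s$ is empty. Otherwise take a heavy block starting at $s$, and let $\Pi$ be the set of parities attached to its active times. Lemmas 6 and 5 give a set $J$ of size at most $t$ with $\langle J,\Pi\rangle=[n]$.

Consider any copy $(s,J,a)$ with this $J$. Follow the steps that generate $\langle J,\Pi\rangle$. By groups 1, 2 and 3, each position $r$ has at least one of $[r=0]$ and $[r=1]$ true. By group 4, the same holds for every wire.

Call $a$ *live* if $\mathrm{dead}=0$ in its copy. For live $a$, group 5 shows that each wire has exactly one value. The input wires spell a word $u^a$, and by group 4 the other wires carry their values on input $u^a$. We claim that
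$$c\cap X_s=\bigcap_{a\text{ live}}F_s(u^a),\tag{6}$$
where an empty intersection means $X_s$.

If $x\in c\cap X_s$, then group 5 puts $x$ in $F_s(u^a)$ for every live $a$. Conversely, suppose $x$ belongs to the right side of (6). Group 6 makes $\mathrm{ok}_x$ true in every copy $(s,J,a)$, live or not. Group 7 then gives $x\in c$. This proves (6).

By (5) and (6), the concept $c$ is specified by $s$, at most $2^t$ words of length $n$, and at most $LE^2$ visible variables. Therefore
$$|C_\phi|\le T\,(2^n+1)^{2^t}\,(N+1)^{LE^2}.$$
The lemma follows from (4) and $n\le E$. ∎

*The adversary.* Draw $k_T$ uniformly and use its intended concept as the target. Present
$$x_{0,v^0},\ x_{1,v^1},\ \dots,\ x_{T-1,v^{T-1}},$$
and then the remaining variables. The first $T$ labels are $y_0,\dots,y_{T-1}$.

Since $s_j(\tau)\le\tau$, the instance at time $\tau$ can be computed from $k_\tau$ by a polynomial-size circuit. So can all earlier instances and labels. Cutting off the learner at its time bound, we see that its prediction at time $\tau$ is a randomized polynomial-size function of $k_\tau$.

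The pair $(k_\tau,y_\tau)$ is indistinguishable from a uniform pair. To see this, for $\tau<r\le T$ let $\mathcal H_r$ be its distribution when the recurrence is started from a uniform $k_r$. Let $\mathcal H_\tau$ be the uniform distribution. Consecutive distributions differ by replacing one output of $G$ on a uniform seed with a uniform string. There are at most $T$ such steps, and $T$ is polynomial in $\lambda$. The total advantage is therefore negligible, uniformly in $\tau$.

Thus the learner errs with probability $1/2-o(1)$ in each of the first $T$ trials. For large $\lambda$, some fixed $k_T$ forces at least $T/3$ expected mistakes. By (4) and Lemma 8, for large $\lambda$,
$$T/3\ge N^{1-2/L}\ge N^{1-\epsilon}\qquad\text{and}\qquad\lg|C_\phi|\le N^{3/L}\le N^\epsilon.$$
This completes the proof of the theorem. ∎

### 5.3 Randomly-Directed Learning

Goldman, Rivest and Schapire compare mistake bounds across the agents that may select the query sequence. For Horn formulas the choice of agent is decisive, as the following standard argument shows.

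**Observation 1.** *For a fixed target and a uniformly random query sequence, a learner that always predicts with a consistent concept makes at most $1+2(1+\ln|C|)(1+\ln N)$ expected mistakes.*

**Proof:** For $1\le r<N$, let $e_r$ be the largest fraction of $X$ on which a concept consistent with the first $r$ trials differs from the target. Then $\Pr[e_r>z]\le|C|e^{-zr}$, so $\mathbf E\,e_r\le(1+\ln|C|)/r$. Given the past, the next prediction is wrong with probability at most $e_rN/(N-r)$. Sum over $r$, using $N/(r(N-r))=1/r+1/(N-r)$, and add one for the first trial. ∎

A consistent concept of a Horn class can be found in polynomial time. So on the classes of Theorem 5, an efficient learner makes $O(N^\epsilon\lg N)$ expected mistakes in random order. Under Assumption O, an adversary forces $N^{1-\epsilon}$.

## 6 Conclusions and Open Problems

We have determined, under two cryptographic assumptions, how closely a polynomial-time learner can approach the halving bound for each finite Boolean constraint language. Table 1 gives the worst-case ratio of its mistakes to the optimal mistake bound.

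| Type | Examples | Upper bound | Lower bound | Assumption for lower bound |
|---|---|---|---|---|
| I | linear equations; implications; negative clauses | $10$ (randomized) | $\Omega(1)$ | none |
| II | 2-CNF; implications with negative clauses | $O(\lg N/\lg\lg N)$ | $\Omega(\lg N/\lg\lg N)$ | L |
| III | Horn; dual Horn; 3-CNF | $N$ (trivial) | $N^{1-\epsilon}$ for every $\epsilon>0$ | O |

*Table 1: Ratios against an adversary, for classes with at least two concepts. Formulas may use constants and hidden variables.*

The boundaries differ from those for satisfiability [27] and for approximate counting [11]. Horn formulas are easy to satisfy and lie in the hardest class. Negative clauses are NP-hard to count approximately and lie in the easiest. Our lower bounds use one fixed formula for each value of $\lambda$, so they also hold for learners given polynomially many bits of advice about the formula.

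Several questions remain. Theorem 5 relies on hidden variables, and we do not know the ratio for Horn formulas in which every variable is visible. We also do not know whether one-way functions alone suffice for Theorem 4. Finally, it would be interesting to classify constraint languages over larger finite domains, where the algebraic methods of [8, 22] may help, and to learn whether further ratios occur there.
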